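# Which Elections Have Productive Causes?

Claude

*Autonomous unpublished manuscript*

## Abstract

Productive actual causation accepts symmetric overdetermination: when a majority elects one of two candidates, each of its members is a cause. We ask which elections have causes once a ballot has more than two values. Modeling the outcome by a single structural equation, we show that a voter is a cause exactly when she has a dominant way to work against the outcome and does not use it. The Beckers–Vennekens and CNESS definitions give the same verdicts. Many elections then have no cause: a plurality victory by 94–3–3 has none, and the only causes of a victory by 4–1–1 are the two opposing votes.

We turn this test into a classification. For any anonymous rule with $d$ ballots, drawn independently from a distribution with full support, at most $d$ outcomes can be caused without a pivotal voter, outside an event of exponentially small probability. This bound is attained. Scoring rules with equal expected scores obey a dichotomy, under which approval winners and Kemeny rankings always have causes, while plurality and Borda winners among three or more candidates almost never do. For anonymous Condorcet rules that satisfy a stability condition near ties, every winner can be given a cause with three candidates, but not with four or more in large electorates.

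## 1 INTRODUCTION

When a candidate wins by a wide margin, whose votes elected her? When an ensemble of classifiers selects a label, which members caused the selection? No single vote changes such an outcome, so these are questions about overdetermination. Lee and Bareinboim [2026] introduce *productive actual causation* to handle overdetermination together with preemption and switches, and they verify the first of these on a disjunction of two binary variables. We ask what becomes of that verdict for other symmetric equations: which voting rules give their outcomes a cause?

**Two candidates versus three.** The answer changes as soon as there is a third candidate.

**Example 1.1** (Two candidates). Twelve voters elect $A$ over $B$ by 8–4. No voter can change the result alone. Each of the eight votes for $A$ is a productive cause, and no vote for $B$ is. □

**Example 1.2** (Three candidates). Twelve voters elect $A$ over $B$ and $C$ by 6–3–3. Again no voter can change the result alone. This time no vote is a productive cause. □

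The difference comes from the asymmetry condition, which requires an alternative value that would not itself produce the outcome. In Ex. 1.1, a vote for $B$ is such an alternative. In Ex. 1.2, a vote for $B$ helps $A$ by being withheld from $C$, and a vote for $C$ helps $A$ by being withheld from $B$. Every voter is therefore treated as a three-position switch.

**Prior work.** Livengood [2013] observed that a third candidate gives the Halpern–Pearl definition too many causes: in a 17–2–0 election, the two opposing votes count as causes. Halpern [2015, 2016] and Albantakis et al. [2019] analyze this example and its variants. Braham and van Hees [2018] study procedures that leave nobody *morally* responsible for an outcome.

The asymmetry principle is due to Sartorio [2005]. It underlies the definition of Beckers and Vennekens [2018] (BV) and the CNESS definition of Beckers [2021]. To our knowledge, neither the disappearance of causes under these definitions nor a classification of voting rules by the existence of causes has been reported.

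**Our approach.** We reduce productive causation in an election to a dominance test, and then apply anonymity to pass from one voter to everyone who casts a given ballot. Our contributions are the following.

1. In single-equation models over any finite domain, productive causation, BV and CNESS coincide, and one test decides all three (Thm. 3.2).
2. For every anonymous rule with $d$ ballots, drawn independently with full support, at most $d$ outcomes are caused without a pivotal voter, up to exponentially small probability (Thm. 4.1). Kemeny's ranking rule attains the bound.
3. We classify the scoring rules whose candidates have equal expected scores (Thm. 4.4). Under uniform ballots, antiplurality is the only positional rule whose winners have causes with non-vanishing probability. A median rule on a homogeneous metric space has this property exactly when the space is antipodal (Cor. 4.5).
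4. For stable anonymous Condorcet rules, we locate the threshold between three and four candidates (Thm. 4.7).
5. We examine the two modeling routes proposed by Lee and Bareinboim. In Ex. 1.2, an anonymous refinement of the outcome supplies causes only by making voters pivotal. Intermediates cannot give that voting rule verdicts that always treat equal votes equally and always form a sufficient set (Sec. 5).

**Paper organization.** Sec. 2 fixes the definitions. Sec. 3 gives the test, Sec. 4 the classification, and Sec. 5 the results on remodeling. Sec. 6 concludes. Proofs appear in App. A.

## 2 BACKGROUND

### 2.1 ELECTION MODELS

There are $n$ voters and a finite set $D$ of $d$ ballots. A *rule* is a function $f$ from profiles $x\in D^n$ to outcomes. Its *election model* is the structural causal model
$$X_i=U_i\quad(1\le i\le n),\qquad Y=f(X_1,\dots,X_n).$$
We identify the context with the profile $x$ and write $y=f(x)$. Rules that select a candidate return a separate outcome $\bot$ in case of a tie. The number of candidates is $m$. For standard rules, see Brandt et al. [2016].

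A partial profile is *sufficient* if all its completions have outcome $y$. A set $S$ of voters is sufficient if $x_S$ is. Voter $i$ is *pivotal* if $f(a,x_{-i})\ne y$ for some ballot $a$.

A rule is *anonymous* if it depends only on the *tally* $t\in\mathbb N^D$, which counts the copies of each ballot. A partial tally $s$, of size $|s|\le n$, *secures* $y$ if every tally $t'\ge s$ has outcome $y$. We write $e_a$ for one copy of $a$, and $s^{-a}$ for $s$ with all copies of $a$ removed.

### 2.2 PRODUCTIVE ACTUAL CAUSATION

**Definition 2.1** (Productive cause [Lee and Bareinboim, 2026, Def. 3.3]). An actual event $X=x$ causes an actual event $Y=y$ if there are a value $x'\neq x$, a set $\mathbf W$ of other variables unchanged by setting $X=x'$, and values $\mathbf w'$, with the following properties.

- **C1.** Setting $X=x'$ and $\mathbf W=\mathbf w'$ gives $Y\ne y$. No setting of a proper subset of $\{X\}\cup\mathbf W$ does so, where $X$, if included, is set to $x'$.
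- **C2.** Some directed path from $X$ to $Y$ avoids $\mathbf W$, and each of its intermediates changes under this intervention and is recursively a cause of $Y=y$.
- **C3.** In the submodel with $X=x'$, that event does not satisfy C1–C2 for $Y=y$, whichever alternative value is used.

C3 holds automatically if $Y\neq y$ in the submodel. In an election model C2 is vacuous, because the only path is an edge. We say that *voter $i$ is a cause* if $X_i=x_i$ causes $Y=y$.

### 2.3 NESS-BASED DEFINITIONS

In an election model, $X_i=x_i$ is a *NESS cause* [Wright, 1985, Beckers, 2021] if some $S\not\ni i$ is insufficient while $S\cup\{i\}$ is sufficient. Equivalently, $i$ lies in a minimal sufficient set. It is a *BV cause* if, in addition, some other ballot would not have been a NESS cause of $Y=y$. CNESS makes this comparison along paths, so here it equals BV.

## 3 THE CAUSES OF AN ELECTION

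### 3.1 IDLE BALLOTS

**Key idea.** C3 compares the alternative ballot with every other ballot. It holds only if the alternative is at least as bad for the outcome as all of them, against every coalition of the remaining voters.

**Definition 3.1** (Idle ballot). A ballot $a$ is *idle for voter $i$* at $x$ if, for every $S\not\ni i$, whenever $x_S$ together with $X_i=a$ is sufficient for $y$, so is $x_S$ alone.

**Theorem 3.2** (Dominance test). *In any election model, voter $i$ is a productive cause if and only if some ballot is idle for her and her own ballot is not. The same condition characterizes BV and CNESS causes.*

Pivotal voters always pass the test. If every voter has an idle ballot, the causes are exactly the members of minimal sufficient sets. They then form a sufficient set, which is nonempty unless $f$ is constant.

One condition guarantees this. A ballot $a$ *opposes* $y$ if, at every profile with outcome $y$, the outcome remains $y$ when a voter casting $a$ changes her ballot. Such a ballot is idle for every voter whenever the outcome is $y$. In Ex. 1.1, a vote for $B$ opposes $A$.

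### 3.2 DISPENSABLE BLOCS

The *$a$-bloc* consists of the voters who cast $a$. It is *dispensable* at a tally $t$ with outcome $y$ if $t^{-a}$ secures $y$.

**Lemma 3.3** (Bloc lemma). *Let $f$ be anonymous, let $r$ be the tally of the voters other than $i$, and let $a$ be idle for $i$.*

*(i) If $s\le r$ secures $y$, then so does $s^{-a}$.*

*(ii) If $f(a,x_{-i})=y$, then $r^{-a}$ secures $y$.*

*In particular, if some voter is a cause without being pivotal, then some bloc is dispensable.*

A single non-pivotal cause thus forces a whole bloc, typically a constant fraction of the electorate, to be unable to change the outcome.

### 3.3 CANONICAL EXAMPLES

**Proposition 3.4** (Plurality). *In a plurality election with $m\ge3$ and a unique winner, suppose that every loser receives at least three votes. Then the causes are exactly the pivotal voters.*

This settles Ex. 1.2 and the 94–3–3 landslide. Smaller counts behave differently.

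**Example 3.5** (Only the opponents). Let $A$ win by 4–1–1. A partial tally secures $A$ exactly when it contains four votes for $A$, or three votes for $A$ and one for each rival.

For a supporter of $A$, the others have tally $(3,1,1)$. Her ballots $A$, $B$ and $C$ turn the insufficient tallies $(3,0,0)$, $(3,0,1)$ and $(3,1,0)$, respectively, into sufficient ones. No ballot is idle, so she is not a cause.

For the supporter of $B$, the others have tally $(4,0,1)$. Ballot $C$ is idle and ballot $B$ is not, so he is a cause. By symmetry, so is the supporter of $C$. □

## 4 CLASSIFYING VOTING RULES

Throughout this section, $D$ is fixed and ballots are drawn independently from a fixed distribution $p$ with $p_*=\min_a p_a>0$. Table 1 summarizes the consequences for familiar rules.

**Table 1:** Causes of untied outcomes. "Always" means that at every such profile the causes form a nonempty sufficient set. Probabilities refer to uniform ballots.

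| Rule | Outcome | Has a cause |
|---|---|---|
| Plurality, Borda ($m\ge3$) | winner | with probability $O(n^{-1/2})$ |
| Antiplurality, approval, range | winner | always |
| Kemeny | ranking | always |
| Instant runoff | elimination order | always |
| Minimax ($m=3$) | winner | always |
| Minimax, Schulze, Dodgson ($m\ge4$) | winner | fails with non-vanishing probability |

### 4.1 ANONYMOUS RULES

**Theorem 4.1** (At most $d$ outcomes). *For every anonymous rule there are sets of tallies $C_a$, one for each $a\in D$, with the following properties.*

*(i) The outcome is constant on each $C_a$.*

*(ii) A tally in $C_a$ stays in $C_a$ when a voter casting $a$ changes her ballot.*

*(iii) The probability that some voter is a non-pivotal cause while the tally lies outside $\bigcup_a C_a$ is at most $d\exp(-2np_*^2/d^2)$.*

Apart from pivotal voters and this exceptional event, an electorate of any size can therefore cause no more outcomes than one voter has ballots.

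**Corollary 4.2** (The extremal case). *Let $f_n$ be anonymous rules for which a pivotal voter exists with probability $o(1)$ and a cause exists with probability $1-o(1)$. Then some set of at most $d$ outcomes has probability $1-o(1)$.*

*If $d$ outcomes each have probability bounded away from zero, then $f_n$ agrees, with probability $1-o(1)$, with a rule under which each of them has an opposing ballot.*

Suppose now that each ballot names one candidate. A rule is *neutral* if renaming the candidates renames the outcome and fixes $\bot$.

**Theorem 4.3** (Only last place). *Let $f$ be anonymous and neutral, with $m\ge3$ and ballots that name one candidate. Consider a tally in which no count exceeds twice another. If a candidate is elected and some voter is a non-pivotal cause, then that candidate received strictly fewer votes than every rival.*

Conversely, the rule that elects the least-named candidate always gives its winner a cause, because ballot $y$ opposes $y$.

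### 4.2 SCORING RULES

A *scoring rule* [Myerson, 1995] lets each ballot $b$ award a real score $\sigma_b(y)$ to each of $m\ge2$ candidates, and elects the candidate with the strictly highest total. Put
$$\rho(y,z)=\max_{b\in D}\,\bigl(\sigma_b(z)-\sigma_b(y)\bigr).$$
This is the largest advantage that one ballot can give $z$ over $y$.

**Theorem 4.4** (Dichotomy). *Suppose that all candidates have the same expected score, and that no two receive equal scores on every ballot. Then a tie or a pivotal voter occurs with probability $O(n^{-1/2})$, and each candidate $y$ falls into one of two cases.*

*(a) Some ballot $a$ satisfies $\sigma_a(z)-\sigma_a(y)=\rho(y,z)$ for all $z$. Then, at every profile that elects $y$, the causes form a nonempty sufficient set.*

*(b) No such ballot exists. Then the probability that $y$ wins with a dispensable bloc is $e^{-\Omega(n)}$, and the probability that $y$ wins with a cause is $O(n^{-1/2})$.*

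The function $\rho$ satisfies the triangle inequality. Case (a) says that "distance from $y$" is, up to an additive constant, one of the ballots.

A *positional rule* takes rankings as ballots and awards $\alpha_1\ge\dots\ge\alpha_m$ points by position, where $\alpha_1>\alpha_m$. A *median rule* takes the points of a finite metric space $(D,\delta)$ as both ballots and candidates, with $\sigma_b(y)=-\delta(b,y)$. The space is *homogeneous* if its isometries act transitively. It is *antipodal* if every $y$ has a point $a$ with $\delta(a,y)=\delta(a,z)+\delta(z,y)$ for all $z$.

**Corollary 4.5** (Standard scoring rules). *Let ballots be uniform.*

*(i) A positional rule is in case (a) exactly when $\alpha_1=\dots=\alpha_{m-1}$, that is, when it is antiplurality.*

*(ii) Approval voting and range voting on a finite scale are in case (a).*

*(iii) The median rule on a homogeneous space is in case (a) exactly when the space is antipodal.*

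Kemeny's rule is the median rule for rankings, where the distance counts the pairs on which two rankings disagree. The reverse of a ranking is its antipode. The rule therefore has $d=m!$ equally likely untied outcomes, each of which always has a cause, while pivotal voters are rare. Hence the number $d$ in Thm. 4.1 cannot be lowered.

Opposing ballots also occur outside scoring rules. Under instant runoff, consider the ballot that lists the candidates in their order of elimination. In every round it supports the candidate about to be eliminated, so changing it preserves that order. An elimination order reached without ties therefore always has a cause.

### 4.3 CONDORCET RULES

Let ballots be rankings, and let $M_{uv}$ be the margin of $u$ over $v$. A *Condorcet rule* elects any candidate whose margins over all rivals are positive. *Minimax* elects the unique minimizer of $\max_{v\neq u}M_{vu}$, if there is one.

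**Definition 4.6** (Stability). A Condorcet rule is *$K$-stable* if it elects $y$ whenever some rival $z$ satisfies the following:

- $0\le M_{zy}\le2$;
- $y$ beats every other rival by more than $K$;
- some candidate beats $z$ by more than $K$.

Stability says that a narrow failure to beat one clearly defeated rival does not cost $y$ the election. Minimax and the rule of Schulze [2011] are 2-stable, and Dodgson's rule is $4m$-stable (App. A).

**Theorem 4.7** (Three candidates versus four).

*(a) For $m=3$, at every profile where minimax elects a candidate, the causes form a nonempty sufficient set.*

*(b) For each $m\ge4$ there is $c_m>0$ with the following property. For every $K\geq 0$, all sufficiently large $n$, and every anonymous $K$-stable Condorcet rule, uniform ballots produce a Condorcet winner with no cause with probability at least $c_m$.*

The obstruction is a majority cycle among three *losers*. Every ranking agrees with some edge of the cycle, and thereby helps to defeat one of the winner's rivals. The threshold is the same as in the no-show paradox of Moulin [1988], where minimax also supplies the positive case.

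**Stability cannot be dropped.** Number the candidates, and elect the first one who beats all later ones. This is an anonymous Condorcet rule. Consider a ballot that begins $1\succ\dots\succ j-1$ and ranks $j$ last. Changing it cannot lower a margin of $j$, and cannot raise the margin of any $k<j$ over a later candidate. It therefore opposes $j$, so every winner has a cause.

## 5 REMODELING THE ELECTION

Lee and Bareinboim [2026, Sec. 3.5] offer two ways to recover an expected verdict: refine the outcome, or add intermediates. Both meet the obstruction of Lem. 3.3.

**Proposition 5.1** (Finer outcomes). *Let $f$ be anonymous, with no dispensable bloc at $t$. Let $g$ be an anonymous rule whose outcome determines that of $f$. Then the only causes of the outcome of $g$ at $t$ are the voters pivotal for $g$.*

**Proposition 5.2** (Intermediates). *Let $f$ be anonymous and nonconstant. Consider any model in which $X_i=U_i$, the $U_i$ are the only exogenous variables and appear in no other equation, and $Y=f(x)$ in context $x$. Suppose that, at every profile,*

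*(i) voters with equal ballots receive equal verdicts under Def. 2.1, and*

*(ii) the voters who are causes form a sufficient set for $f$.*

*Then every profile has a pivotal voter or a dispensable bloc.*

At 6–3–3 no voter is pivotal and no bloc is dispensable, since either losing bloc can force a tie by joining the other. Hence no such model exists for plurality with twelve voters and three candidates.

**The choice of C3.** Lee and Bareinboim [2026, App. B] consider a weaker form of C3, in which the alternative $x'$ is compared only with the actual value $x$. They set it aside because of a three-position switch. That choice decides Ex. 1.2.

**Proposition 5.3** (Weaker asymmetry). *Under the weaker form of C3, every supporter of a unique plurality winner is a cause in the election model.*

## 6 CONCLUSION

With two candidates, a vote for one is a vote against the other, and productive causation gives the expected verdict on overdetermination. With more candidates, a voter is a cause only if she had a dominant way to work against the outcome. This requirement separates approval from plurality, Kemeny's ranking from Borda's winner, and three-candidate minimax from four-candidate minimax. It applies equally to BV and CNESS.

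Our classification concerns single-variable causes and anonymous rules. It is exact for the scoring rules of Thm. 4.4. For general anonymous rules we give a necessary condition (Thm. 4.1) and a sufficient one (opposing ballots). These meet in the extremal case of Cor. 4.2, up to changes on a vanishing fraction of profiles. We do not know whether they can always be made to meet.

## A PROOFS

*Proof of Thm. 3.2.* Fix $i$, $x_{-i}$ and $y$. For a ballot $b$, let $\mathcal W_b$ be the family of sets $W$ of other voters for which $X_i=b$, together with some setting of $W$, gives $Y\ne y$. Since a setting may retain actual values, $\mathcal W_b$ is closed under supersets.

Let $S$ be the set of voters outside $W\cup\{i\}$. Then $W\notin\mathcal W_b$ exactly when $x_S$ together with $X_i=b$ is sufficient. Also, $x_S$ alone is sufficient exactly when $W$ belongs to no $\mathcal W_c$. Therefore
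$$a\text{ is idle}\iff \mathcal W_c\subseteq\mathcal W_a\ \text{ for all }c\in D.\tag{1}$$

Consider the model with $X_i=b$, and the alternative value $c$. Every other voter is an eligible witness, and C2 is vacuous. C1 holds for some setting of $W$ exactly when $W$ is a minimal member of $\mathcal W_c$ and $W\notin\mathcal W_b$. The first requirement covers the subsets that contain $X_i$, and the second covers those that do not. By closure under supersets, such a $W$ exists exactly when $\mathcal W_c\not\subseteq\mathcal W_b$.

By (1), C3 holds for the alternative $a$ exactly when $a$ is idle. This includes the case $f(a,x_{-i})\ne y$, where $\mathcal W_a$ contains every set. For idle $a$, C1 holds in the actual model exactly when $\mathcal W_a\not\subseteq\mathcal W_{x_i}$. By (1) again, this says that $x_i$ is not idle.

Finally, $X_i=b$ is a NESS cause of $Y=y$ in the model with $X_i=b$ exactly when $b$ is not idle. This gives the statement for BV and CNESS. □

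*Proof of Lem. 3.3.* (i) Suppose $s_a>0$, and choose voters $S\not\ni i$ with tally $s-e_a$. By anonymity, $x_S$ together with $X_i=a$ is sufficient. Since $a$ is idle, $s-e_a$ secures $y$. Repeat until no copy of $a$ remains.

(ii) The full profile $(a,x_{-i})$ is sufficient, so idleness shows that $r$ secures $y$. Now apply (i).

A non-pivotal cause has an idle ballot $a$ to which (ii) applies. Since $t^{-a}\ge r^{-a}$, the $a$-bloc is dispensable. □

*Proof of Prop. 3.4.* The worst completion of a partial tally gives all missing votes to the leading rival. Hence $s$ secures $y$ exactly when
$$\varphi(s):=s_y+|s|-\max_{z\ne y}s_z>n.$$
In particular, a partial tally with $s_y=0$ does not secure $y$.

Suppose that voter $i$ is a non-pivotal cause, with idle ballot $a$. By Lem. 3.3(ii), $r^{-a}$ secures $y$, so $a\ne y$. Remove votes for $y$ from $r^{-a}$ one at a time, stopping at the first $s$ that does not secure $y$. Each removal lowers $\varphi$ by two, so $\varphi(s)\ge n-1$.

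Every loser has at least two votes in $r$. Thus $s+2e_a\le r$, and some loser other than $a$ has at least two votes in $s$. It follows that $\varphi(s+2e_a)=\varphi(s)+2>n$. By Lem. 3.3(i), $(s+2e_a)^{-a}=s$ secures $y$, a contradiction. □

*Proof of Thm. 4.1.* Call $t$ *typical* if $t_b\le n(p_b+p_*/d)$ for all $b$. By Hoeffding's inequality, the tally is atypical with probability at most $d\exp(-2np_*^2/d^2)$.

Let $C_a$ consist of all tallies $t'$ such that $t'\ge t^{-a}$ for some typical $t$ at which the $a$-bloc is dispensable. Property (ii) is immediate, and (iii) follows from Lem. 3.3.

For (i), take two such typical tallies $t$ and $\tilde t$. The coordinatewise maximum of $t^{-a}$ and $\tilde t^{-a}$ has size at most
$$n(1-p_a)+n(d-1)p_*/d\le n.$$
It therefore extends to a full tally, whose outcome equals both the outcome at $t$ and the outcome at $\tilde t$. So all the partial tallies used to define $C_a$ secure the same outcome. □

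*Proof of Cor. 4.2.* The tally lies in $\bigcup_aC_a$ with probability $1-o(1)$, and at most $d$ outcomes occur there.

Suppose that $d$ outcomes have probability bounded away from zero. For large $n$, each of them is the outcome on some nonempty $C_a$. The $d$ sets thus have distinct outcomes and are disjoint. Define a rule that agrees with $f_n$ on their union and returns a new outcome elsewhere. By Thm. 4.1(ii), ballot $a$ opposes the outcome on $C_a$ under this rule. □

*Proof of Thm. 4.3.* Let $y$ be elected. By Lem. 3.3, some $a$-bloc is dispensable. By neutrality, a tally in which $y$ and another candidate have equal counts cannot elect $y$.

Suppose $a\ne y$, and choose $z\notin\{a,y\}$. The hypothesis on the counts gives $|t_y-t_z|\le t_a$. Members of the $a$-bloc can therefore equalize the counts of $y$ and $z$, contradicting dispensability. So $a=y$.

If $t_y\ge t_z$ for some rival $z$, move $t_y-t_z$ votes from $y$ to a third candidate. This equalizes the two counts and again contradicts dispensability. □

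*Proof of Thm. 4.4.* For distinct candidates $y$ and $z$, the lead of $y$ over $z$ is a sum of $n$ independent, identically distributed, bounded variables with mean zero and positive variance. A tie or a pivotal voter requires some such lead to lie in a fixed bounded interval. By the Berry–Esseen theorem, this has probability $O(n^{-1/2})$.

(a) Changing a ballot $a$ cannot lower the lead of $y$ over any rival, so $a$ opposes $y$. Some ballot scores a rival above $y$, because each score difference has mean zero and is not identically zero. The rule is therefore nonconstant, and Thm. 3.2 applies.

(b) For each $a$, choose a rival $z_a$ and a ballot $b_a$ such that replacing $a$ by $b_a$ lowers the lead of $y$ over $z_a$ by some $\gamma_a>0$. By Hoeffding's inequality, outside an event of probability $e^{-\Omega(n)}$, every $a$ satisfies two conditions: $t_a\ge p_an/2$, and the lead of $y$ over $z_a$ is less than $\gamma_ap_an/2$.

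If the whole $a$-bloc then switches to $b_a$, candidate $y$ falls behind $z_a$. So if $y$ wins, no bloc is dispensable, and by Lem. 3.3 every cause is pivotal. □

*Proof of Cor. 4.5.* In all three parts, symmetry gives equal expected scores, and any two candidates are distinguished by some ballot.

(i) Here $\rho(y,z)=\alpha_1-\alpha_m$ for $z\ne y$. A ballot attains this for every rival exactly when it awards $\alpha_m$ to $y$ and $\alpha_1$ to everyone else.

(ii) Use the ballot that awards the lowest score to $y$ and the highest to every rival.

(iii) The triangle inequality gives $\rho(y,z)\le\delta(y,z)$, with equality at the ballot $z$. The condition in case (a) becomes $\delta(a,y)-\delta(a,z)=\delta(y,z)$ for all $z$. □

*Stability of the three rules.* Assume the conditions of Def. 4.6.

For minimax with $K=2$, the worst defeat of $y$ is at most 2, while every rival has a worse one.

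For Schulze's rule with $K=2$, there is a path from $y$ to each rival whose margins all exceed 2. Every path into $y$ has a margin of at most 2.

For Dodgson's rule with $K=4m$, raise $y$ to the top of two ballots that prefer $z$. This makes $y$ a Condorcet winner using at most $2(m-1)$ adjacent swaps. Every rival needs more than $K/2=2m$ swaps. □

*Proof of Thm. 4.7.* For a partial tally $s$, let $N_{uv}(s)$ count its ballots that rank $u$ above $v$, and put
$$g_{uv}(s)=2N_{uv}(s)-n.$$
This is the least margin of $u$ over $v$ among the completions of $s$. It has the parity of $n$.

**Part (a).** Let the candidates be $y,v,z$, with $y$ elected. We claim that $s$ secures $y$ exactly when one of the following holds:

1. $g_{yv}>0$ and $g_{yz}>0$;
2. $\min(g_{yv},g_{vz})>-g_{yz}\ge0$;
3. $\min(g_{yz},g_{zv})>-g_{yv}\ge0$.

Under condition 1, $y$ is a Condorcet winner in every completion. Under condition 2, the worst defeat of $y$ is at most $-g_{yz}$, while both rivals suffer larger defeats. Condition 3 is symmetric.

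Conversely, suppose that $s$ secures $y$ and that condition 1 fails, say with $g_{yz}\le0$. Complete $s$ with copies of $z\succ v\succ y$. The worst defeat of $y$ is then at least $-g_{yz}\ge0$. The worst defeat of $z$ is $\max(g_{yz},g_{vz})$ and must be larger, so $g_{vz}>-g_{yz}$. The worst defeat of $v$ is $\max(g_{yv},-g_{vz})$ and must also be larger, so $g_{yv}>-g_{yz}$. Thus condition 2 holds, which proves the claim.

Fix a voter $i$, and let $r$ be the tally of the others. Name the rivals so that $N_{zv}(r)\le(n-1)/2$, and let $a$ be the ranking $z\succ v\succ y$.

For $s\le r$ we have $g_{zv}(s+e_a)\le1$. By parity, condition 3 requires $g_{zv}\ge2$, so it fails for $s+e_a$. Conditions 1 and 2 involve only $g_{yv}$, $g_{yz}$ and $g_{vz}$, which are the same for $s$ and $s+e_a$. Hence $a$ is idle for $i$. Every voter has an idle ballot and minimax is nonconstant, so Thm. 3.2 gives (a).

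**Part (b).** Fix a candidate $y$ and a directed cycle on three other candidates. Consider the event that:

- every margin of $y$ over a rival lies in $(\sqrt n,2\sqrt n)$;
- the three margins along the cycle lie in $(3\sqrt n,4\sqrt n)$;
- all margins have absolute value below $4\sqrt n$;
- every ranking is cast at least $n/(2\,m!)$ times.

The margins divided by $\sqrt n$ converge in distribution to a Gaussian vector. It is nondegenerate, because for each pair of candidates there are two rankings that differ on that pair alone. The last condition holds with probability tending to one. So for large $n$, the event has probability at least some $c_m>0$. On this event $y$ is the Condorcet winner, and we show that no ballot is idle for any voter.

Suppose that $a$ is idle for $i$, and let $r$ be the tally of the others. A ranking cannot reverse all three edges of a cycle, so $a$ ranks $v$ above $z$ for some cycle edge $v\to z$. List the candidates outside $\{y,v,z\}$ in a fixed order $R$, and define two rankings:
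$$\beta:\ R\succ v\succ y\succ z,\qquad\qquad \tau:\ R\succ z\succ v\succ y.$$
Obtain $s$ from $r$ in two steps. First remove copies of $\beta$ until $g_{yz}\in\{-1,-2\}$. This takes at most $\sqrt n+1$ copies, which are available for large $n$. Then remove all copies of $\tau$.

*The partial tally $s$ secures $y$.* Neither $\beta$ nor $\tau$ ranks $y$ above any candidate other than $z$. Hence $g_{yw}(s)>\sqrt n-2$ for every rival $w\ne z$. Removing $\tau$ affects neither $g_{yz}$ nor $g_{vz}$, so $g_{yz}(s)\ge-2$ and
$$g_{vz}(s)>3\sqrt n-2-2(\sqrt n+1)=\sqrt n-4.$$
Take $n$ with $\sqrt n-4>K$. In every completion of $s$, either $y$ is a Condorcet winner or Def. 4.6 applies. In both cases $y$ is elected.

*The partial tally $s^{-a}$ does not secure $y$.* We have $g_{yz}(s^{-a})\le-1$. For each $w$ in $R$, removing the copies of $\tau$ lowered $g_{wz}$ by an amount linear in $n$, from a value below $4\sqrt n$. Next, $a\ne\tau$ because $a$ ranks $v$ above $z$. So $s$ retains at least $n/(2\,m!)-\sqrt n-2$ copies of $a$, and removing them lowers $g_{vz}$ by an amount linear in $n$.

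For large $n$, therefore, $g_{wz}(s^{-a})<0$ for every $w\ne z$. Completing $s^{-a}$ with ballots that rank $z$ first makes $z$ a Condorcet winner.

These two facts contradict Lem. 3.3(i). No ballot is idle, so by Thm. 3.2 no voter is a cause. □

*Proof of Prop. 5.1.* A bloc that is dispensable for $g$ is dispensable for $f$. Hence none is dispensable for $g$ at $t$. Apply Lem. 3.3 to $g$. □

*Proof of Prop. 5.2.* Let $x$ have tally $t$, outcome $y$ and no pivotal voter. Since $f$ is nonconstant, (ii) provides a voter $i$ who is a cause, with some alternative $a$. The profile $x'=(a,x_{-i})$ also has outcome $y$.

Because $U_i$ enters only the equation for $X_i$, setting $X_i=a$ in context $x$ gives the same equations as passing to context $x'$. By C3, voter $i$ is not a cause at $x'$. By (i), no member of the $a$-bloc is a cause there.

Let $t'$ be the tally of $x'$. By (ii), $t'^{-a}$ secures $y$. Since $t^{-a}\ge t'^{-a}$, the $a$-bloc is dispensable at $t$. □

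*Proof of Prop. 5.3.* By the proof of Thm. 3.2, the weaker definition makes voter $i$ a cause exactly when $\mathcal W_{x_i}\subsetneq\mathcal W_a$ for some $a$.

Let $x_i=y$. Moving a vote to a unique plurality winner keeps her the unique winner, so $\mathcal W_y\subseteq\mathcal W_a$ for every $a$. If all these inclusions were equalities, ballot $y$ would be idle by (1). Lem. 3.3(ii) would then give a partial tally with no votes for $y$ that secures $y$, which is impossible. □
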